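\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf A Nearly Exponential Lower Bound for the Loss of the\\[2mm]
Nakagawa--Takei Smallest Enclosing Ball Heuristic}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we study the worst case of the heuristic that Nakagawa and Takei proposed for the center of the SEB (smallest enclosing ball) of $n$ points. The heuristic runs an affine recurrence for barycentric coordinates, deletes all points whose coordinates become negative, and rescales the remaining coordinates. Its loss ratio is the radius of the SEB of the input divided by that of the surviving points. We prove that this ratio never exceeds $(1+\sqrt2)^{n-2}$. For every large $n$, we construct $n$ linearly independent points in $\mathbb R^n$ for which it is at least $\exp(cn/\ln^6n)$, where $c>0$ is an absolute constant and the initial vector is uniform. On these inputs the heuristic starts almost at the true center and ends almost on the surface of the SEB. The points accumulate at the origin on many scales, and exact arithmetic is assumed. The loss is caused by the rescaling: if a weighted projection onto the simplex is used instead, the ratio from the uniform initial vector is at most $\sqrt n$.
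\end{abstract}

\noindent Keywords: smallest enclosing ball, barycentric coordinate, heuristic algorithm, worst-case analysis

\section{Introduction}
The SEB (smallest enclosing ball) of points $P^1,\dots,P^n\in\mathbb R^d$ has radius $\sqrt\Gamma$, where
\[
\Gamma\triangleq\min_{Q\in\mathbb R^d}\max_{1\le i\le n}\|P^i-Q\|^2,
\]
and its center is the minimizer $Q^\ast$. Nakagawa and Takei \cite{NT} carried the alternating minimization behind the Arimoto--Blahut algorithm over to this problem, and obtained a simple affine recurrence for barycentric coordinates. They proved that it finds $Q^\ast$ when the points are affinely independent and their circumcenter lies in their convex hull. For other inputs they proposed a heuristic. Our aim is to determine what accuracy can be guaranteed for that heuristic.

\subsection{Heuristic Algorithm in this Study}
When a coordinate becomes negative, the heuristic deletes the corresponding point permanently, rescales the other coordinates to sum to 1, and continues on the smaller set. The errors reported in \cite{NT} for random inputs are small. One failure is exhibited there, on four points in the plane, and its center is wrong by less than one percent of the radius \cite[Example 5]{NT}.

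It is natural to ask whether these observations can be strengthened to an approximation guarantee. After its last deletion, the heuristic works only on the SEB of the surviving points. We therefore measure the {\it loss ratio} $\Lambda$, which is $\sqrt\Gamma$ divided by the radius of that ball.

\subsection{Achievements of this Study}
In Theorem \ref{the:upper}, we prove $\Lambda\le(1+\sqrt2)^{n-2}$ for any $n$ distinct nonzero points. In Theorem \ref{the:lower}, which is the main result, we construct inputs with $\Lambda\ge\exp(cn/\ln^6n)$ for the uniform initial vector. Thus, when the dimension and the position of the points are unrestricted, the worst-case value of $\ln\Lambda$ is $n$ up to a polylogarithmic factor. In particular, no polynomial guarantee is possible.

The inputs we construct have the following further properties.

- Rank Condition: They are linearly independent, so they satisfy the rank condition of \cite{NT}.

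- Errors: Relative to $\sqrt\Gamma$, the errors in the center and in the radius, as defined in \cite[Example 6]{NT}, both tend to 1 as $n\to\infty$. No point of the convex hull has larger errors. Yet the initial point of the iteration is almost exactly $Q^\ast$.

Theorem \ref{the:upper} also shows that $\Lambda\le\sqrt n$, from the uniform initial vector, if the rescaling is replaced by a weighted projection.

The idea of the construction is as follows. Each rescaling dilutes all the remaining coordinates. Points very close to the origin can be arranged to produce prescribed dilutions at prescribed times. We apply these dilutions to a chain of geometrically shrinking levels. Level $k$ has a point $H_k$ in many copies, which reacts quickly, and a single point $X_k$, which reacts slowly. While nothing is diluted, $X_k$ displaces $H_k$. A rapid dilution then removes $X_{k-1}$. Alternating the two effects consumes the chain level by level. The main difficulty is to keep the deeper levels alive with only polylogarithmically many points per level.

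Our examples use exact arithmetic and points of extremely different norms, and $c$ is very small. They do not conflict with the experiments in \cite{NT}.

\section{Previous Research}
Exact algorithms for the SEB include those of Welzl \cite{Welzl} and of Fischer, G\"artner and Kutz \cite{FGK}. The latter also drops points with negative barycentric coordinates, but a dropped point may return. Y{\i}ld{\i}r{\i}m \cite{Yil} gives first-order methods that approximate the radius within any factor $1+\varepsilon$. Even a single pass over the points gives the factor $3/2$ \cite{ZC}.

Several methods remove points permanently. Ahipa\c{s}ao\u{g}lu and Y{\i}ld{\i}r{\i}m \cite{AY} remove only points that are certified to be interior, so nothing is lost. The projection algorithm of Nakagawa, Watabe and Sabu \cite{NWS} removes points according to the signs of the barycentric coordinate of a circumcenter. The incremental method of Jiang et al.\ \cite{Jiang} for support vector data description uses a similar test, and rejects an update that worsens the objective. The heuristic of \cite{NT} has no such safeguard, and our construction exploits this. The closest earlier result is the four-point example in \cite{NT}. We know of no published bound on the loss ratio.

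We use two classical tools. The proof of Theorem \ref{the:upper} rests on the three-point inequality of alternating minimization \cite{CT}, in its Euclidean form. The proof of Lemma \ref{lem:pi} uses Kaluza's theorem on reciprocal power series \cite{Kal}.

\section{Formulation of Heuristic Algorithm}
Let $P^1,\dots,P^n$ be distinct nonzero points, $n\ge2$. For $S\subset\{1,\dots,n\}$, let $\Delta^S$ be the set of probability vectors on $S$, and let $r(S)$ be the radius of the SEB of $\{P^i\mid i\in S\}$. Put $\Phi\bm\lambda\triangleq\sum_i\lambda_iP^i$ and $J(\bm\lambda)\triangleq\sum_i\lambda_i\|P^i\|^2-\|\Phi\bm\lambda\|^2$. For $\bm\lambda\in\Delta^S$ and any $Q$,
\begin{align}
\sum_i\lambda_i\|P^i-Q\|^2=J(\bm\lambda)+\|\Phi\bm\lambda-Q\|^2.\label{eqn:J}
\end{align}

\subsection{Recurrence Formula and Deletion Rule}
The heuristic keeps a set $S$ of {\it active} indices, initially $\{1,\dots,n\}$, and a vector $\bm\lambda\in\Delta^S$. Put $m=|S|$, $h=1/(2m)$, $Q=\Phi\bm\lambda$ and $g_i=\|P^i-Q\|^2$. The recurrence of \cite[Section 5.5]{NT}, written in components, is
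\begin{align}
\bar\lambda_i=\lambda_i+\frac{h}{\|P^i\|^2}(g_i-\bar g),\qquad
\bar g\triangleq\frac{\sum_{j\in S}\|P^j\|^{-2}g_j}{\sum_{j\in S}\|P^j\|^{-2}}.\label{eqn:rec}
\end{align}
All $i$ with $\bar\lambda_i<0$ are deleted from $S$, and the remaining $\bar\lambda_i$ are divided by their sum. The rescaling and the update of $m$ are those of \cite[Example 4]{NT}. Simultaneous negative coordinates are not discussed separately in \cite{NT}; we apply the deletion rule to each of them.

\subsection{Definition of Loss Ratio}
Let $S^N,\bm\lambda^N,Q^N$ be the values after step $N$. The sets $S^N$ decrease, so they are eventually equal to some $S^\infty$. We define
\[
\Lambda\triangleq\sqrt\Gamma/r(S^\infty).
\]

\section{Upper Bound for Loss Ratio}
Put $\|\bm x\|_S^2\triangleq m\sum_{i\in S}\|P^i\|^2x_i^2$, and let $\widehat{\bm\lambda}$ be the point of $\Delta^S$ nearest to $\bar{\bm\lambda}$ in this norm. We have the following theorem.
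\begin{theorem}\label{the:upper}
{\rm(i)} For any initial probability vector, $\Lambda\le(1+\sqrt2)^{n-2}$.

\noindent{\rm(ii)} Suppose that the deletion rule is kept, but the iteration continues from $\widehat{\bm\lambda}$ instead of the rescaled vector. Then $\Lambda\le\sqrt n$ for the uniform initial vector.
\end{theorem}
\pf Consider a step from $S$ to $S'$. We have $\widehat\lambda_i=\max(\bar\lambda_i-\tau/\|P^i\|^2,0)$ for some $\tau\ge0$, so $\widehat{\bm\lambda}$ is supported on $S'$.

Put $f(\bm x)=\sum_ix_ig_i-\|\bm x-\bm\lambda\|_S^2$. The Cauchy--Schwarz inequality gives $\|\Phi\bm x-Q\|\le\|\bm x-\bm\lambda\|_S$. Hence $f\le J$ on $\Delta^S$ by (\ref{eqn:J}), with equality at $\bm\lambda$. On $\Delta^S$, $f(\bm x)$ is a constant minus $\|\bm x-\bar{\bm\lambda}\|_S^2$. The inequality for projections onto a convex set therefore gives
\begin{align}
J(\widehat{\bm\lambda})\ge f(\widehat{\bm\lambda})\ge f(\bm\lambda)+\|\widehat{\bm\lambda}-\bm\lambda\|_S^2\ge J(\bm\lambda)+\|\Phi\widehat{\bm\lambda}-Q\|^2.\label{eqn:three}
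\end{align}

Let $Q'$ be the center of the SEB of $S'$. From (\ref{eqn:J}), (\ref{eqn:three}) and $J\ge0$,
\[
r(S')^2\ge\|\Phi\widehat{\bm\lambda}-Q\|^2+\|\Phi\widehat{\bm\lambda}-Q'\|^2\ge\tfrac12\|Q-Q'\|^2.
\]
An active point farthest from $Q$ has $g_i\ge\bar g$, so it belongs to $S'$. Thus every point of $S$ is within $(1+\sqrt2)r(S')$ of $Q$, and $r(S)\le(1+\sqrt2)r(S')$. In particular, at least two points survive, so $S$ changes at most $n-2$ times. This proves (i).

In (ii), $J$ never decreases by (\ref{eqn:three}). Hence $r(S^\infty)^2\ge J(\bm\lambda^0)=\frac1n\sum_i\|P^i-Q^0\|^2\ge\Gamma/n$. \eop

\section{Lower Bound for Loss Ratio}
Our main result is the following theorem.
\begin{theorem}\label{the:lower}
There is an absolute constant $c>0$ such that, for every sufficiently large $n$, there are linearly independent points $P^1,\dots,P^n\in\mathbb R^n$ with the following properties. Start the heuristic from the uniform vector, and put $\epsilon=\exp(-cn/\ln^6n)$. Then
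\[
\Lambda\ge1/\epsilon,\qquad\|Q^0-Q^\ast\|\le\epsilon\sqrt\Gamma,
\]
and for all sufficiently large $N$,
\[
\|Q^N-Q^\ast\|\ge(1-\epsilon)\sqrt\Gamma,\qquad\max_{1\le i\le n}\|P^i-Q^N\|\ge(2-o(1))\sqrt\Gamma,
\]
where $o(1)$ refers to $n\to\infty$.
\end{theorem}

The proof is completed in Section \ref{sec:aux}. We first replace the heuristic by a linear model.

\subsection{Linear Model}
Divide the $n$ indices into {\it core} indices, {\it auxiliary} indices $1,\dots,G$, and at least one {\it anchor}. Core indices are said to precede all auxiliary indices. Each core index carries a nonzero vector $P^i$ in a real Hilbert space, and repetitions are allowed. Let $A$ be a matrix on the non-anchor indices such that
\begin{itemize}
\item $A_{ij}=2\ip{P^i}{P^j}/\|P^i\|^2$ if $i,j$ are core;
\item $A_{jj}=2$ and $A_{ij}=0$ if $j$ is auxiliary and $i$ precedes $j$.
\end{itemize}
The entries $A_{ji}$ with $j$ auxiliary and $i$ preceding $j$ are arbitrary.

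The model has a {\it weight} $x_i$ for each non-anchor index, and a scale $\sigma$. Initially $x_i=1/n$ and $\sigma=1$. A step computes
\begin{align}
\bar x_i=x_i+h\bigl(\sigma-(A\bm x)_i\bigr)\label{eqn:model}
\end{align}
for each active $i$. If $\bar x_i<0$, then $i$ is deleted, its weight is 0 from then on, and its {\it overshoot} $|\bar x_i|$ is added to $\sigma$. Otherwise its new weight is $\bar x_i$. Anchors remain active and are counted in $m=1/(2h)$. A finite run is {\it strict} if no $\bar x_i$ equals 0 and $\sum_ix_i<\sigma$ after every step.

\subsection{Realization of Linear Model}
\begin{lemma}\label{lem:real}
Suppose that the first $T$ steps of the model are strict. For all small $\delta>0$, there are $n$ linearly independent points $P^i_\delta$ on which the heuristic, started from the uniform vector, makes the same deletions during these steps. As $\delta\to0$, $P^i_\delta$ tends to $P^i$ for core $i$, and to $0$ for all other $i$.
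\end{lemma}
\pf Put $P^i=0$ outside the core. Take orthonormal vectors $f_i$, one for each index, orthogonal to the core. Let $\delta_i$ be $\delta$, $\delta^i$ or $\delta^{G+1}$ according as $i$ is core, auxiliary or an anchor. Define
\[
P^i_\delta\triangleq P^i+\delta_if_i+\frac12\sum_jA_{ji}\delta^jf_j,
\]
where $j$ runs over the auxiliary indices that $i$ precedes. For an anchor the sum is empty. The components along the $f_i$ form a nonsingular triangular matrix, so the points are linearly independent.

The numbers $A^\delta_{ij}=2\ip{P^i_\delta}{P^j_\delta}/\|P^i_\delta\|^2$ stay bounded as $\delta\to0$, and tend to $A_{ij}$ for non-anchor $i,j$. Formula (\ref{eqn:rec}) can be written as
\[
\bar\lambda_i=\lambda_i+h\bigl(1-(A^\delta\bm\lambda)_i\bigr)-\frac{h\|P^i_\delta\|^{-2}}{\sum_{j\in S}\|P^j_\delta\|^{-2}}\sum_{j\in S}\bigl(1-(A^\delta\bm\lambda)_j\bigr).
\]
While the anchors are active, the last term tends to 0 for each non-anchor $i$. By symmetry the anchors have equal coordinates. Rescaling divides by 1 plus the absolute values of the deleted coordinates, which corresponds to the update of $\sigma$. Induction on $N\le T$ now gives $\lambda_i^N\to x_i^N/\sigma^N$. Strictness ensures that the deletions agree and that the anchors keep positive coordinates. \eop

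\section{Construction of Core Points}
Fix a sufficiently small $\eta>0$ such that $B\triangleq1/\eta$ is an integer. Put
\[
q\triangleq1-\eta^5,\quad K\triangleq\lfloor n/\ln^6n\rfloor,\quad L\triangleq\lceil\log_2(2K)\rceil,\quad M\triangleq L^4,\quad K'\triangleq2K-B-1.
\]
Constants in $O(\eta)$ are absolute. All other implied constants, and the positive constants $c,C$, depend only on $\eta$ unless stated otherwise. We take $n$ large after fixing $\eta$. Each $o(1)$ refers to $n\to\infty$ and is uniform in all indices and steps.

\subsection{Sequences $b_l$ and $\pi_l$}
Put $\theta_0=1-\eta/K$ and $\gamma_0=\eta^2(1-\eta)$. For $1\le i\le L$, put $\theta_i=1-2^{-i}$ and $\gamma_i=\eta^3/L$. Define
\[
b_0\triangleq1,\qquad b_l\triangleq\sum_{i=0}^L\gamma_i\theta_i^l\quad(l\ge1),\qquad b(z)\triangleq\sum_{l\ge0}b_lz^l.
\]
The sequence $b_l$ decreases, and $(1-4\eta)\eta^2\le b_l\le\eta^2$ for $1\le l\le3K$. Define $\pi_l$ and $a_i$ by
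\[
\sum_{l\ge0}\pi_lz^l=\frac1{(1-z)b(z)},\qquad a(z)=\sum_{i\in\mathbb Z}a_iz^i=b(z)b(q/z).
\]
For $i\ge0$ we have $0\le a_i\le C$ and $a_{-i}=q^ia_i$.

The terms $i\ge1$ in $b_l$ have two purposes. They give the deep levels a reserve of weight, and they damp oscillations on every scale. These are the lower bounds in the next two lemmas.
\begin{lemma}\label{lem:pi}
We have $\pi_0=1$ and $0<(1-\eta^2)\pi_l\le\pi_{l+1}\le\pi_l$ for all $l$. Moreover,
\[
\frac c{L(l+1)}\le\pi_l\le\frac C{l+1}\quad(l\le2K),\qquad\sum_{l<2K}\pi_l=(1+O(\eta))\eta^{-2}.
\]
\end{lemma}
\pf See \ref{app:pi}. \eop
\begin{lemma}\label{lem:a}
On $|z|=\sqrt q$, we have $1/2\le a(z)=|b(z)|^2\le C$. For $z=e^{{\rm i}\varphi}$, $|\varphi|\le\pi$, put $\mu=1/(|\varphi|+1/K)$. Then
\[
{\rm Re}\,a\ge c(1+\mu/L),\qquad|a|\le C\mu,\qquad|\partial_\varphi a|\le C\mu^2.
\]
\end{lemma}
\pf See \ref{app:a}. \eop

\subsection{Definition of Core Points}
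Let $e_1,e_2,\dots$ be orthogonal vectors with $\|e_j\|^2=q^j$. Put $\xi(z)=\sum_l\xi_lz^l=1-2z+2\eta(z^2+\dots+z^{B+1})$. Put $\beta_j=0$ for $j\le K$, and $\beta_j=\eta\pi_{2K-j}$ for $K<j\le2K$. Define
\[
u_j\triangleq\sum_{l\ge0}b_le_{j+l},\qquad y_j\triangleq\sum_l\xi_lu_{j+l},\qquad U\triangleq\sum_{j=1}^{2K}(\pi_{j-1}+\beta_j)u_j.
\]
Then $\ip{u_j}{u_l}=q^ja_{j-l}$. The definition of $\pi_l$ gives
\begin{align}
\sum_{j\ge k}e_j=\sum_{j\ge k}\pi_{j-k}u_j,\qquad u_j=e_j+\sum_{l\ge1}(\pi_{l-1}-\pi_l)u_{j+l}.\label{eqn:expand}
\end{align}
By Lemma \ref{lem:a} and Parseval's identity,
\begin{align}
\frac12\sum_jq^js_j^2\le\Bigl\|\sum_js_ju_j\Bigr\|^2\le C\sum_jq^js_j^2.\label{eqn:riesz}
\end{align}

Put $\kappa(u)\triangleq\ip uU/\|u\|^2$, so that $\kappa(u)u$ lies on the sphere with diameter $[0,U]$. By Lemma \ref{lem:pi}, the coefficient of $e_j$ in $U$ is $1$ for $j\le K$, is $1+O(\eta)$ for $j\le3K$, and always lies in $[0,2]$. Hence $c\le\|U\|\le C$, and $\ip{u_j}U=(1+O(\eta))\eta^{-3}q^j$ for $j\le2K$. The same estimate holds for $\ip{y_j}U$, $j\le K'$, because $\sum\xi_l=1$ and $\sum|\xi_l|=5$. Also $a_0=(1+O(\eta))/\eta$ and $q^j\le\|y_j\|^2\le25a_0q^j$. Thus
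\begin{align}
\kappa(u_j)=(1+O(\eta))\eta^{-2},\qquad\eta^{-2}/26\le\kappa(y_j)\le C.\label{eqn:kappa}
\end{align}
The number $\omega\triangleq2q^j/\|y_j\|^2$ does not depend on $j$, and $c\le\omega\le2$.

Put $n_1=\lceil n/4+n/L\rceil$, and define $Z$ by
\begin{align}
2n_1Z+M\sum_{j=3}^{2K}\kappa(u_j)u_j+\sum_{j=1}^{K'}\kappa(y_j)y_j=\frac n2U.\label{eqn:centroid}
\end{align}
The two sums contribute a vector of norm at most $CM$. So $Z=(1-4/L)U+o(1/L)$, and $\ip Z{U-Z}>0$. Take $Z'$ orthogonal to all $e_j$ with $\|Z'\|^2=\ip Z{U-Z}$. Then $\kappa(Z\pm Z')=1$.

The core consists of the following points:
\begin{itemize}
\item $M$ copies of $H_j\triangleq\kappa(u_j)u_j$ for each $3\le j\le2K$;
\item one copy of $X_j\triangleq(\kappa(y_j)+\varepsilon_j)y_j$ for each $1\le j\le K'$;
\item $n_1$ copies of each of the two {\it starters} $(1-\varepsilon_0)(Z\pm Z')$.
\end{itemize}
The numbers $\varepsilon_0,\varepsilon_3,\dots,\varepsilon_K\in[0,1/K]$ will be chosen later, and the other $\varepsilon_j$ are 0.

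Put $M'\triangleq\lfloor\eta M\rfloor$. We reserve $G=(K-2)(3M'-1)$ auxiliary indices. The remaining $(1/2-o(1))n$ indices are anchors. Hence, at every step,
\begin{align}
1/(2n)\le h\le2/n,\qquad hMKL=o(1).\label{eqn:h}
\end{align}

\subsection{Recurrence Formula for Core Points}
Put $\rho\triangleq\sigma U-2\sum_{i\text{ core}}x_iP^i$. We write $\Delta$ for the change in one step. Define $t$ and $\Psi$ by
\[
t^0=1/n,\qquad\Psi^0=U/n,\qquad\Delta t=h\sigma,\qquad\Delta\Psi=h\rho.
\]
For a core point $(\kappa(u)+\varepsilon)u$ with weight $x$, call $u$ its {\it direction} and $2(\kappa(u)+\varepsilon)x$ its {\it coefficient}. By (\ref{eqn:model}), while the point is active its coefficient equals
\begin{align}
2\varepsilon t+2\ip u\Psi/\|u\|^2.\label{eqn:coef}
\end{align}
Let $w_j$ be the total coefficient of the copies of $H_j$, and let $v_j$ be the coefficient of $X_j$. With $\psi_j=\ip{u_j}\Psi/q^j$, (\ref{eqn:coef}) reads
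\begin{align}
w_j=\frac{2M}{a_0}\psi_j,\qquad v_j=2\varepsilon_jt+\omega\sum_l\xi_lq^l\psi_{j+l}.\label{eqn:wv}
\end{align}

\section{Analysis for Deletion Process}
In this section we follow only the core, and impose the effect of the auxiliary indices by hand. We call the result the {\it controlled run}.

Let $T_3$ be the step at which the starters are deleted, and $T_{k+1}$ the step at which the copies of $H_k$ are deleted. For $3\le k\le K$, {\it stage $k$} lasts from $T_k$ to $T_{k+1}$. In stage $k$ we impose $M'$ {\it jumps}, each of which adds $\nu_k\sigma/M'$ to $\sigma$, where $0\le\nu_k\le101$. The first is at step $T_k+1$. The others follow at intervals of $\lceil1/(\omega M'h)\rceil$ steps, with $h$ evaluated after step $T_k$. We also lower $m$ by 1 at step $T_k$ and at each jump, and by 2 at the step before each jump except the first.

\subsection{Positivity of Coefficients}
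Fix $3\le k\le K$, and assume $\varepsilon_j=0$ for $j>k$. In a {\it $k$-state}, the coefficients $w_k,\dots,w_{2K}$ and $v_{k-1},\dots,v_{K'}$ are given by (\ref{eqn:wv}), $v_{k-2}$ is given by (\ref{eqn:wv}) or is 0, and all other coefficients are 0. We do not assume that the coefficients are non-negative, so this also covers the values computed just before a deletion.

Put $V_k\triangleq{\rm span}(u_k,\dots,u_{2K})$, and write the orthogonal projection of $\rho$ onto $V_k$ as $\sum_j\ell_ju_j$. Put $\ell_j=0$ outside $[k,2K]$. The sequence $\ell$ measures how far the points $H_j$ are from equilibrium. Define
\[
p_j\triangleq\pi_{j-k}+\beta_j\quad(k\le j\le2K),\qquad\chi_j\triangleq\frac1{1+|j-k|}+\frac1{1+|j-2K|}\quad(j\in\mathbb Z).
\]
By Lemma \ref{lem:pi}, we have $p_k=1$, $\sum_jp_j\le(1+O(\eta))\eta^{-2}$, and
\begin{align}
c\chi_j/L\le p_j\le C\chi_j,\qquad p_{j'}=(1+O(\eta))p_j\ \text{ if }|j-j'|\le B+1.\label{eqn:p}
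\end{align}

We next express $\ell$ by the coefficients. Using (\ref{eqn:expand}), expand $U$, $y_{k-2}$ and $y_{k-1}$ in the vectors $e_i$ $(i<k)$ and $u_j$ $(j\ge k)$. For $k\le j\le2K$, the coefficients of $u_j$ are $p_j$, $O(\eta)p_j$ and $-2\delta_{jk}+O(\eta)p_j$, respectively, where $\delta_{jk}$ is the Kronecker delta. For $j>2K$ they are at most $C/K$ in absolute value, so these tails have norm at most $Cq^K/K$. By (\ref{eqn:riesz}), the projection of a tail onto $V_k$ has $u_j$-coefficient at most $Cq^{K-j/2}/K=o(p_j)$ in absolute value. Therefore, for $k\le j\le2K$,
\begin{align}
\ell_j=\sigma p'_j-w_j-\sum_{i=k}^{K'}\xi_{j-i}v_i+(2\delta_{jk}+s_j)v_{k-1}+s'_jv_{k-2},\label{eqn:ell}
\end{align}
where $p'_j=(1+o(1))p_j$ and $s_j,s'_j=O(\eta)p_j$ do not depend on the state.

We call a $k$-state {\it good} if
\[
|\ell_j|\le\eta\sigma p_j\ \ (k\le j\le2K),\quad|v_{k-2}|\le10\sigma,\quad0\le v_{k-1}\le10\sigma,\quad0\le\varepsilon_kt\le10\sigma.
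\]
\begin{lemma}\label{lem:static}
In a good $k$-state, the following hold.

\noindent{\rm(i)} For $k\le j\le2K$, we have $|v_j-2\varepsilon_jt|\le C\sigma p_j/M$ and
\begin{align}
w_j=(1+O(\eta))\sigma p_j+2v_{j-1}-v_j.\label{eqn:w}
\end{align}
{\rm(ii)} We have $v_j>0$ for $k\le j\le K'$ and $w_j>0$ for $k<j\le2K$. The total core weight is less than $0.6\sigma$.

\noindent{\rm(iii)} Write $v=v_{k-2}$ and $v'=v_{k-1}$. Before any deletion, the next step gives
\begin{align}
\Delta v=h\omega(2v'-5v-\sigma+R),\qquad\Delta v'=h\omega(\sigma+2v-v'+R'),\label{eqn:front}
\end{align}
with $|R|,|R'|\le O(\eta)\sigma+C\max_j|\ell_j|$. The first equation applies while $X_{k-2}$ is active.
\end{lemma}
\pf (i) From (\ref{eqn:wv}),
\begin{align}
v_j-2\varepsilon_jt=\frac{\omega a_0}{2M}\sum_l\xi_lq^lw_{j+l},\qquad k\le j\le K'.\label{eqn:slave}
\end{align}
Put $Y=\max_{k\le j\le K'}|v_j-2\varepsilon_jt|/(\sigma p_j)$. By (\ref{eqn:p}) and (\ref{eqn:ell}), $|w_j|\le C(1+Y)\sigma p_j$. Then (\ref{eqn:slave}) gives $Y\le C(1+Y)/M$, so $Y\le C/M$. Substituting into (\ref{eqn:ell}) gives (\ref{eqn:w}).

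(ii) By (i), the sum in (\ref{eqn:slave}) equals $(1+O(\eta))\sigma p_j+2v_{j-1}-(1+4q)v_j$. If $v_{j-1}\ge0$ and $v_j\le0$, this sum is positive, which contradicts (\ref{eqn:slave}). So $v_j>0$ by induction on $j$. Then (i) gives $w_j>0$ for $j>k$. By (i) and (\ref{eqn:kappa}), the total weight is at most $(1/2+O(\eta))\sigma$.

(iii) We have $y_j=e_j-(2-b_1)e_{j+1}+\cdots$. Hence the coefficients of $e_{k-2}$ and $e_{k-1}$ in $\rho$ are $\sigma-v$ and $\sigma-v'+(2-b_1)v$. By (\ref{eqn:riesz}) and the tail estimate above, the part of $\rho$ along $e_k,e_{k+1},\dots$ has norm at most $Cq^{k/2}(\max_j|\ell_j|+\sigma/K)$. Now use $\Delta v_j=2h\varepsilon_j\sigma+h\omega\ip{y_j}\rho/q^j$. \eop

\subsection{Estimate of Error $\ell$}
We will see that $\ell$ evolves essentially by convolution with the coefficients of $1-h\alpha(z)$, where
\[
\alpha(z)\triangleq\bigl(2M/a_0+\omega\,\xi(z)\xi(q/z)\bigr)a(z).
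\]
For $i\ge0$, the coefficients of $\alpha$ satisfy $|\alpha_i|\le CM$ and $|\alpha_{-i}|\le CMq^i$.
\begin{lemma}\label{lem:kernel}
Let $h_1,\dots,h_N$ satisfy {\rm(\ref{eqn:h})}. Put $\tau=\sum_ih_i$ and $W(z)=\sum_jW_jz^j=\prod_i(1-h_i\alpha(z))$. Then $|W(z)|\le e^{-cM\tau}$ on the circles $|z|=1$ and $|z|=\sqrt q$, and
\[
|W_j|\le\frac{CL\,e^{-cM\tau}}{1+|j|},\qquad j\in\mathbb Z.
\]
\end{lemma}
\pf On $|z|=\sqrt q$, $\alpha$ is real and $cM\le\alpha\le CM$, which gives the bound there. On $|z|=1$, Lemma \ref{lem:a} and $M=L^4$ give
\[
{\rm Re}\,\alpha\ge cM(1+\mu/L),\qquad|\alpha|\le CM\mu,\qquad|\partial_\varphi\alpha|\le CM\mu^2.
\]
Since $\mu\le K$, (\ref{eqn:h}) implies $h|\alpha|^2\le{\rm Re}\,\alpha$. Hence $|1-h\alpha|\le e^{-cMh(1+\mu/L)}$. This bounds $|W|$ and $|W_0|$. Using $|d\mu|=\mu^2|d\varphi|$, we also get
\[
\int_{-\pi}^\pi|\partial_\varphi W|\,d\varphi\le Ce^{-cM\tau}\int_0^\infty M\tau e^{-cM\tau\mu/L}\,d\mu\le CLe^{-cM\tau}.
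\]
One integration by parts now bounds $W_j$ for $j\ne0$. \eop

\begin{lemma}\label{lem:error}
Consider consecutive $k$-states of the controlled run, computed without deleting any core point other than $X_{k-2}$. Suppose that the first satisfies $|\ell_j|\le\sigma p_j/M$ for $k\le j\le2K$, and that all except possibly the last are good. Then all of them satisfy
\[
\|\ell\|_2\le C\sigma/M,\qquad|\ell_j|\le CL^{-1/2}\sigma p_j\quad(k\le j\le2K).
\]
\end{lemma}
\pf For $k\le j\le2K$ we have $\Delta\psi_j=h(a*\ell)_j$, where $*$ is convolution on $\mathbb Z$. In a good state, $\|\ell\|_1\le C\sigma$, so $|(a*\ell)_j|\le C\sigma$ for all $j$. By (\ref{eqn:front}), $v_{k-2}$ and $v_{k-1}$ change by at most $Ch\sigma$, and the overshoot of $X_{k-2}$ is at most $Ch\sigma$. Taking differences in (\ref{eqn:wv}) and (\ref{eqn:ell}), we obtain
\begin{align}
\Delta\ell_j=-h(\alpha*\ell)_j+F_j,\qquad|F_j|\le C(h\sigma+\Delta\sigma)\chi_j,\qquad k\le j\le2K.\label{eqn:evol}
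\end{align}
Here $F_j$ includes a correction for the terms $i<k$ and $i>K'$, which are absent from the sum in (\ref{eqn:ell}). This correction is at most $Ch\sigma$, and it occurs only for $j\le k+B$ or $j>K'$, where $\chi_j\ge c$.

Let $\tau(N',N)$ be the sum of $h$ over steps $N'+1,\dots,N$. The scale $\sigma$ never decreases, each jump is at most $C\sigma/M$, and the sum of $h$ between two jumps is at least $c/M$. Therefore, summing over the steps under consideration,
\begin{align}
\sum_{N'\le N}(h\sigma+\Delta\sigma)_{N'}\,e^{-cM\tau(N',N)}\le C\sigma^N/M.\label{eqn:sum}
\end{align}
By Lemma \ref{lem:kernel}, convolution with $1-h\alpha$ followed by restriction to $[k,2K]$ contracts $\|\cdot\|_2$ by the factor $e^{-cMh}$. Since $\|\chi\|_2\le C$, (\ref{eqn:evol}) and (\ref{eqn:sum}) give $\|\ell\|_2\le C\sigma/M$.

For the pointwise bound, extend (\ref{eqn:evol}) to all of $\mathbb Z$ by putting $F_j=h(\alpha*\ell)_j$ outside $[k,2K]$. Then
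\begin{align*}
|F_j|&\le CMhq^{k-j}\|\ell\|_2\le Ch\sigma\chi_j&&(j<k),\\
|F_j|&\le CMh\|\ell\|_1\le CMh\sigma&&(j>2K).
\end{align*}
Write $\ell=\ell'+\ell''$. Here $\ell'$ solves the extended recurrence with the given initial value and the forcing at $j\le2K$, while $\ell''$ starts at 0 and has the forcing at $j>2K$.

For $k\le j\le2K$ we have $\sum_i\chi_i/(1+|j-i|)\le CL\chi_j$. So Lemma \ref{lem:kernel} and (\ref{eqn:sum}) give
\[
|\ell'_j|\le CL^2\sigma\chi_j/M=CL^{-2}\sigma\chi_j.
\]
In the norm $(\sum_jq^jF_j^2)^{1/2}$, the forcing of $\ell''$ is at most $CMh\sigma q^K$. This norm corresponds to the circle $|z|=\sqrt q$, so Lemma \ref{lem:kernel} gives $|\ell''_j|\le C\sigma q^{K-j/2}$. We also have $|\ell''_j|\le|\ell_j|+|\ell'_j|\le CL^{-2}\sigma$. A weighted geometric mean of the last two bounds gives
\[
|\ell''_j|\le CL^{-3/2}\sigma q^{(2K-j)/8}\le CL^{-3/2}\sigma\chi_j.
\]
The lemma follows from $\chi_j\le CLp_j$. \eop

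\subsection{Order of Deletions}
\begin{lemma}\label{lem:run}
There are $\nu_3,\dots,\nu_K\in[100,101]$ and arbitrarily small positive $\varepsilon_0,\varepsilon_3,\dots,\varepsilon_K$ such that $T_{K+1}$ is finite and, up to that step, the controlled run has the following properties.

\noindent{\rm(i)} The starters are deleted first, followed by $X_1,H_3,X_2,H_4,\dots,X_{K-2},H_K$. The copies of $H_k$ are deleted after the last jump of stage $k$.

\noindent{\rm(ii)} No $\bar x_i$ equals $0$, and the total core weight is less than $0.7\sigma$.

\noindent{\rm(iii)} From $T_k$ to the last jump of stage $k$, we have $|\Delta w_k|<Chw_k$.
\end{lemma}
\pf We prove by induction on $k$ that, with $\varepsilon_j=0$ for $j\ge k$, these properties can be achieved up to $T_k$. For $k\le K$, we also require that after step $T_k$,
\begin{align}
|\ell_j|<\sigma p_j/M\ \ (k\le j\le2K),\qquad|v_{k-2}-\sigma|<\sigma/10,\qquad|v_{k-1}-3\sigma|<\sigma/10.\label{eqn:ind}
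\end{align}
All of these are finitely many strict inequalities. They therefore persist when later $\varepsilon_j$ are given sufficiently small positive values. In the limits $\varepsilon_j\to0$ below, $n$ and all earlier choices are fixed.

We use the operator $\mathcal L=\sum2\ip u\cdot u/\|u\|^2$, summed over the directions of the active core points with multiplicity. It is non-negative definite, and the trace of $h\mathcal L$ is less than 1. So $I-h\mathcal L$ is a strict contraction on the span of these directions.

\medskip\noindent\underline{Deletion of the starters.}
By symmetry, $\rho$ and $\Psi$ stay in $V_1$. On $V_1$,
\[
\mathcal L=\mathcal L_0+4n_1\ip Z\cdot Z/\|Z+Z'\|^2,
\]
where $\mathcal L_0$ is positive definite because $y_1,y_2,u_3,\dots,u_{2K}$ span $V_1$. Before the first deletion, $\sigma=1$ and $\rho=U-\mathcal L\Psi+4n_1\varepsilon_0tZ$.

Put $\Psi(s)=\mathcal L^{-1}(U+4n_1sZ)$. By (\ref{eqn:centroid}), $\Psi(0)=\Psi^0$. The recurrence for $\Psi$ is a strict contraction whose fixed point $\Psi(\varepsilon_0t)$ moves by $O(\varepsilon_0)$ per step. Hence $\Psi=\Psi(\varepsilon_0t)+O(\varepsilon_0)$ at all steps, with a constant that may depend on $n$.

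Substitute $\Psi(s)$ for $\Psi$ and $s$ for $\varepsilon_0t$ in (\ref{eqn:coef}). All coefficients become affine functions of $s$ that are positive at $s=0$. That of a starter has slope
\[
-2+8n_1\ip Z{\mathcal L^{-1}Z}/\|Z+Z'\|^2,
\]
which is negative because $\mathcal L_0$ is positive definite. So it vanishes at some $s^\ast>0$. At $s^\ast$ we have a 3-state with $\rho=0$. Thus $\ell=0$, $v_1=1$ and $v_2=3-b_1$, and the state is good. By Lemma \ref{lem:static}, all the other coefficients are positive at $s^\ast$, hence on $[0,s^\ast]$. The total core weight is below $0.6$ at both ends of this interval.

For small $\varepsilon_0$, the starters are therefore deleted first, and the resulting state tends to the one at $s^\ast$ as $\varepsilon_0\to0$. This gives (\ref{eqn:ind}) for $k=3$. At each step, the coefficient of a starter is a polynomial in $\varepsilon_0$ that is positive at $0$. We choose $\varepsilon_0$ outside the countably many roots.

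\medskip\noindent\underline{Deletion of $X_{k-2}$.}
Assume (\ref{eqn:ind}). Keep $\varepsilon_k=0$ for now, and write $v=v_{k-2}$, $v'=v_{k-1}$. We claim that all later states are good and satisfy
\begin{align}
0\le v\le3\sigma,\qquad0<v'\le7.5\sigma.\label{eqn:box}
\end{align}
Suppose this holds up to some step. By Lemma \ref{lem:error}, $\ell_j=o(\sigma p_j)$ in the present state and the next one, so $R,R'=O(\eta)\sigma$ in (\ref{eqn:front}). Then $v$ decreases when $v\ge2.9\sigma$, while $v'$ decreases when $v'\ge7.4\sigma$ and increases when $v'\le\sigma/2$. Each change is $O(h)\sigma$, and $\sigma$ does not decrease. So the next state satisfies (\ref{eqn:box}) and is good, which proves the claim.

By Lemma \ref{lem:static}, $w_k\ge\sigma/2$, and no core point except $X_{k-2}$ is deleted. Moreover, $|\Delta w_k|\le CMh\sum_jq^{j-k}|\ell_j|\le Ch\sigma$ by Lemma \ref{lem:error}, which gives (iii).

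If $\nu_k=0$, then (\ref{eqn:front}) also preserves the region $v\ge0.5\sigma$, $v'\ge1.9\sigma$, so $v$ stays positive. Hence, at each step, the value of $v$ computed without deleting $X_{k-2}$ is a nonzero polynomial in $\nu_k$. Choose $\nu_k\in[100,101]$ outside the roots of these polynomials.

Let $\tau$ be the sum of $\omega h$ since $T_k$, and let $\sigma_0$ be the scale at $T_k$. During the stage, $h$ is constant up to a factor $1+o(1)$. So the last jump occurs at $\tau=1+o(1)$, and $\sigma=(1+o(1))\sigma_0e^{\nu_k\tau}$ for $\tau\le0.9$. Since $\Delta v'\le8\omega h\sigma$, we get
\[
v'\le3.1\sigma_0+(0.08+o(1))\sigma\le0.1\sigma,\qquad0.1\le\tau\le0.9.
\]
On this interval, $\Delta v\le-0.7\omega h\sigma$ as long as $X_{k-2}$ is active. These decrements add up to more than three times the scale at $\tau=0.1$. By (\ref{eqn:box}), $X_{k-2}$ is deleted before the last jump.

\medskip\noindent\underline{Deletion of $H_k$.}
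Now take $\varepsilon_k>0$ so small that all the strict inequalities up to the last jump persist. As above, the states remain good while $\varepsilon_kt\le10\sigma$, and only $w_k$ can become non-positive. After the last jump, $\sigma$ is constant and $t$ grows linearly. By Lemma \ref{lem:static}(i) and (\ref{eqn:box}), $w_k$ becomes negative before $\varepsilon_kt$ reaches $9\sigma$. So $T_{k+1}$ is finite.

At each step, $w_k$ is a polynomial in $\varepsilon_k$ that is positive at $0$. Hence $T_{k+1}\to\infty$ as $\varepsilon_k\to0$, and we can choose $\varepsilon_k$ outside all the roots.

It remains to verify (\ref{eqn:ind}) for $k+1$. Between the last jump and $T_{k+1}$, the active directions span $V_{k-1}$. The projection $\widehat\rho$ of $\rho$ onto this space obeys
\[
\Delta\widehat\rho=-h\mathcal L\widehat\rho-2h\sigma(\varepsilon_{k-1}y_{k-1}+\varepsilon_ky_k).
\]
This is a strict contraction. So, as $\varepsilon_k\to0$, the value of $\widehat\rho$ just before step $T_{k+1}$ tends to the fixed point for $\varepsilon_k=0$. All active directions except $y_{k-1}$ lie in $V_k$. The fixed point is therefore the vector of $V_{k-1}$ that is orthogonal to $V_k$ and satisfies $\ip{y_{k-1}}{\widehat\rho}=-\sigma\varepsilon_{k-1}\|y_{k-1}\|^2$.

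Thus $\ell$, $\Delta w_k$ and $\Delta v_{k-1}$ tend to 0 there. Since $w_k$ changes sign in this step, $w_k$ and the overshoots tend to 0 as well. So the projection of $\rho$ onto $V_{k+1}$ after the deletion tends to 0. Finally, (\ref{eqn:front}) gives $v_{k-1}=(1+O(\eta))\sigma$, and (\ref{eqn:w}) gives $v_k=(3+O(\eta))\sigma$. This completes the induction. \eop

\section{Construction of Auxiliary Points}\label{sec:aux}
\subsection{Realization of Jumps}
We now produce the jumps inside the linear model.
\begin{lemma}\label{lem:aux}
The auxiliary rows of $A$ can be chosen so that the model is strict up to step $T_{K+1}$ and deletes core points at the same steps as the run of Lemma \ref{lem:run}.
\end{lemma}
\pf Let $j$ be auxiliary. Take a probability vector $(c_i)$ on the indices preceding $j$, and a linear form $s(\bm x)$ in their weights. Define row $j$ by
\[
(A\bm x)_j=\sum_ic_i(A\bm x)_i-2\sum_ic_ix_i+2x_j+s(\bm x).
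\]
We say that $j$ {\it follows} $\sum_ic_ix_i$ with {\it signal} $s$. The difference $D=\sum_ic_ix_i-x_j$ is initially 0. While $j$ and the indices with $c_i>0$ are active, (\ref{eqn:model}) gives
\begin{align}
\bar D=(1-2h)D+hs(\bm x).\label{eqn:follow}
\end{align}
In stage $k$, let $x_H$ be the weight of one copy of $H_k$. We use three kinds of auxiliary indices.

\smallskip\noindent\underline{Detector.}
Suppose that an index $i$ is deleted at step $N$. Its detector $j$ follows $(1-\zeta)x_i+\zeta x_H$ with signal 0, so its weight is positive before step $N$. Since $\bar x_i<0<\bar x_H$ at that step, we can choose $\zeta\in(0,1)$ so that $j$ is also deleted at step $N$, with an arbitrarily small overshoot. The linear form $s_0=(1-\zeta)x_i+\zeta x_H-x_j$ is 0 before step $N$, and equals $\zeta x_H>0$ after it.

\smallskip\noindent\underline{Charge.}
The charge placed after this detector follows $x_H$ with signal $gs_0$, where $g>0$. Its weight equals $x_H$ through step $N$. At step $N+1$ its computed weight is $\bar x_H-hg\zeta x_H$. We choose $g$ so that the charge is deleted with overshoot exactly $\nu_k\sigma/M'$. This is one jump.

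\smallskip\noindent\underline{Timer.}
The timer placed after a charge $i$ follows $x_H$ with signal $g(x_H-x_i)$. The signal is 0 until the charge is deleted, and is $gx_H$ afterwards. From then on, by (\ref{eqn:follow}) and Lemma \ref{lem:run}(iii), the ratio $Y=D/(gx_H)$ starts at 0 and obeys $\Delta Y=h(1+O(Y+h))$. It does not depend on $g$. The sum of $h$ until the next jump is $O(1/M)$, so $Y$ increases strictly on this interval. The weight of the timer is $(1-gY)x_H$. We can therefore choose $g$ so that the timer is deleted exactly one step before the next jump, with an arbitrarily small overshoot.

\smallskip
Stage $k$ uses a detector for a copy of $H_{k-1}$ (for a starter if $k=3$), and then a charge. For each further jump it uses a timer, a detector for that timer, and a charge. These are $3M'-1$ indices, and they change $m$ exactly as in the controlled run.

We order the auxiliary indices, and choose their parameters, chronologically. This is not circular. Whatever their parameters, later indices stay active until their turn, and until then they affect earlier ones only through the count $m$.

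The resulting core run differs from the controlled run only by the overshoots of the detectors and timers. If these are small enough, all the strict inequalities of Lemma \ref{lem:run} persist. Each auxiliary weight of stage $k$ is at most $x_H$, except that the first detector may exceed it by the weight of the core point it detects. So the total auxiliary weight is at most $3M'/M+1/n_1\le4\eta$ times the core weight. Hence $\sum_ix_i<\sigma$, and the run is strict. \eop

\subsection{Proof of Theorem \ref{the:lower}}
Apply Lemma \ref{lem:real} to the model of Lemma \ref{lem:aux}, and identify the span of the $n$ points with $\mathbb R^n$. After step $T_{K+1}$, the active points are the anchors and the perturbations of $H_j$ $(j>K)$ and $X_j$ $(j\ge K-1)$. By (\ref{eqn:kappa}), for small $\delta$ they all have norm at most $Cq^{K/2}$. Hence
\begin{align}
r(S^\infty)\le Cq^{K/2},\qquad\|Q^N\|\le Cq^{K/2}\quad(N\ge T_{K+1}).\label{eqn:end}
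\end{align}

Taking the $\varepsilon_j$ and then $\delta$ small makes the input arbitrarily close to the configuration in which all $\varepsilon_j$ are 0 and all non-core points are at the origin. That configuration lies on the sphere with diameter $[0,U]$, and its centroid is $U/2$ by (\ref{eqn:centroid}). By (\ref{eqn:J}), this sphere bounds its SEB. The center and radius of the SEB depend continuously on the points. So we may assume that $Q^0$ and $Q^\ast$ are within $q^K$ of $U/2$, and that $\sqrt\Gamma$ is within $q^K$ of $\|U\|/2$.

We have $\|U\|\ge c$, and the starters have norm $(1-o(1))\|U\|$. All the assertions now follow from (\ref{eqn:end}) and $K=\lfloor n/\ln^6n\rfloor$. \eop

\section{Conclusion and Future Work}
For the uniform initial vector, exact arithmetic and unrestricted dimension, we showed that the worst-case loss ratio of the heuristic of \cite{NT} lies between $\exp(cn/\ln^6n)$ and $(1+\sqrt2)^{n-2}$ for large $n$. The lower bound holds under the rank condition, and even when the iteration starts almost at the correct center. A polynomial guarantee must therefore restrict the input or change the algorithm. Replacing the rescaling by a weighted projection is one such change, and it gives the bound $\sqrt n$.

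We do not know whether the factor $\ln^6n$ can be removed. We have also not determined the worst case in a fixed dimension, or for coordinates of polynomial bit length.

\appendix
\def\thesection{Appendix \Alph{section}}
\section{Proof of Lemma \ref{lem:pi}}\label{app:pi}
We use Kaluza's theorem \cite{Kal}, as stated in \cite[Theorem 1.3]{BVV}: if a power series has a positive radius of convergence and positive coefficients with $b_l^2\le b_{l-1}b_{l+1}$ for all $l\ge1$, then every coefficient of its reciprocal, except the constant term, is non-positive.

Our $b_l$ satisfy the hypothesis by the Cauchy--Schwarz inequality and $b_0\ge\sum_i\gamma_i$. For $l\ge1$, the coefficient of $z^l$ in $1/b(z)$ is $\pi_l-\pi_{l-1}$. So $\pi_l$ is non-increasing.

By definition, $\sum_{i\le l}\pi_ib_{l-i}=1$ for all $l$. Subtracting consecutive identities gives
\[
\pi_{l+1}=\sum_{i=0}^l\pi_i(b_{l-i}-b_{l+1-i}).
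\]
By induction, all terms are positive. The term $i=l$ gives $\pi_{l+1}\ge(1-\eta^2)\pi_l$, and the term $i=0$ gives $\pi_{l+1}\ge b_l-b_{l+1}$. For $1\le l\le2K$, choose $1\le j\le L$ with $l\le2^j\le2l$. Then
\[
b_l-b_{l+1}\ge\gamma_j2^{-j}(1-2^{-j})^l\ge\frac{\eta^3}{8Ll},
\]
which proves the lower bound. The upper bound follows from $1\ge(l+1)\pi_lb_l$. Finally, the identity for $l=2K$ reads $\pi_{2K}+(1+O(\eta))\eta^2\sum_{i<2K}\pi_i=1$, which gives the estimate for the sum. \eop

\section{Proof of Lemma \ref{lem:a}}\label{app:a}
For $j\ge0$ we have $a_j=\sum_lq^lb_lb_{l+j}$. Hence $a_j=\sum_i\gamma_ib(q\theta_i)\theta_i^j$ for $j\ge1$, and $a_0=1-\eta^2+\sum_i\gamma_ib(q\theta_i)$. Together with $a_{-j}=q^ja_j$, this gives
\begin{align}
a(z)=1-\eta^2+\sum_{i=0}^L\gamma_ib(q\theta_i)\left(\frac1{1-\theta_iz}+\frac1{1-q\theta_i/z}-1\right),\label{eqn:partial}
\end{align}
where $1\le b(q\theta_i)\le C$. For $|\zeta|<1$,
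\[
{\rm Re}\,\frac1{1-\zeta}-\frac12=\frac{1-|\zeta|^2}{2|1-\zeta|^2}>0.
\]
So on both circles every term of the sum in (\ref{eqn:partial}) has positive real part, and ${\rm Re}\,a\ge1-\eta^2$. On $|z|=\sqrt q$ we have $q/z=\bar z$, so $a(z)=|b(z)|^2\le C$.

On the unit circle, $|1-\theta_iz|$ is within constant factors of $1-\theta_i+|\varphi|$, which is at least $c/\mu$. Also $|1-q\theta_i/z|\ge1-q$. This gives $|a|\le C\mu$ and $|\partial_\varphi a|\le C\mu^2$. Finally, choose $1\le i\le L$ with $2^{-i}$ within a constant factor of $1/\mu$. The corresponding term in (\ref{eqn:partial}) has real part at least $c\mu/L$. \eop

\end{document}
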